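# On the Cost of Sampling in Training GCNs: Square-Root and Graph-Independent Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Convolutional Networks (GCNs) are trained on large graphs by sampling neighbors, which biases the stochastic gradient. Cong, Ramezani and Mahdavi counter this bias with doubly variance reduction and state an $O(1/T)$ rate. Their constant grows with the graph, however. If a full pass takes $M$ operations, their bound needs order $M\epsilon^{-2}$ operations to certify an $\epsilon$-stationary point, as does full-batch training. We lower this cost for every fixed depth, still assuming only Lipschitz first derivatives. Our first algorithm needs $O(\sqrt M\epsilon^{-2}+M\epsilon^{-3/2})$ operations, and its leading term is optimal for black-box message passing. Our second needs $\widetilde O(\min\{\sqrt{pM}\,\epsilon^{-2},\,p\,\epsilon^{-3}\})$ operations for a model with $p$ parameters. For a fixed architecture, this improves the best known graph-independent cost for deep models from $\epsilon^{-4}$ to $\epsilon^{-3}$, up to logarithms. When second derivatives are also Lipschitz, a third algorithm removes the factor $p$.

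## 1 Introduction

Graph convolutional networks [15] are a standard tool for learning from relational data, such as social networks, knowledge graphs and recommender systems. Each layer averages the representations of a node's neighbors and applies a nonlinear map. The loss at one node therefore depends on a neighborhood that grows exponentially with the depth, and exact stochastic gradients are expensive.

Sampling a few neighbors per node makes each step cheap. The sampled averages then pass through nonlinearities, so the gradient is biased. Cong, Ramezani and Mahdavi [4] separate the error of the forward pass from that of the backward pass, and reduce both with periodic full-batch snapshots. Their main theorem gives the resulting method, `SGCN++`, an $O(1/T)$ rate.

Full-batch gradient descent has that rate too, so any benefit of sampling must appear in the total work. For an ordinary average of $M$ smooth functions, variance reduction finds an $\epsilon$-stationary point with $O(\min\{\sqrt M\epsilon^{-2},\epsilon^{-3}\})$ gradient evaluations [5]. In this paper, we obtain the same dependence on $M$ and $\epsilon$, up to logarithms, for GCNs of any fixed architecture.

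| Method | Nested inner averages | Smoothness | Total cost |
|---|---|---|---|
| Full batch; `SGCN++` [4] at best | any number | $C^{1,1}$ | $M\epsilon^{-2}$ |
| `MSVR` [13, 14], with $M\asymp mn$ | one | $C^{1,1}$ | $m\sqrt n\,\epsilon^{-2}$ or $m\epsilon^{-3}$ |
| Şen, Hu and Kuhn [20] | any number | Hölder Hessians | $\epsilon^{-4}$ |
| **Theorem 1** | any number | $C^{1,1}$ | $\sqrt M\epsilon^{-2}+M\epsilon^{-3/2}$ |
| **Theorem 2** | any number | $C^{1,1}$ | $\widetilde O(\min\{\sqrt{pM}\epsilon^{-2},\,p\epsilon^{-3}\})$ |
| **Theorem 3** | any number | $C^{2,1}$ | $\widetilde O(\min\{\sqrt M\epsilon^{-2},\,\epsilon^{-3}\})$ |

Here $C^{r,1}$ means Lipschitz derivatives up to order $r$. In the second row, there are $m$ outer terms with $n$ inner terms each.

**Contributions.** Our results are the following.

- We give an algorithm with an $O(1/T)$ rate whose constant does not grow with the graph, although a regular step reads only $O(\sqrt M)$ edges. Its cost matches a known lower bound when $\epsilon\le 1/M$ (Theorem 1).
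- Our main result reaches the exponent $3$, independently of the graph size and without smoothness beyond that of [4] (Theorem 2). The algorithm keeps one multilevel sample over a long stretch of the optimization path. We show that the sample stays accurate even though the path depends on it.
- With one more derivative, we obtain the same bound with no dependence on the number of parameters (Theorem 3).

**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 examines the cost of `SGCN++` and introduces the gradient formula behind our methods. Sections 5, 6 and 7 each present one algorithm, and Section 8 concludes. The proofs are in the appendices.

## 2 Related works

**Training GCNs via sampling.** Samplers act on nodes [7], layers [2] or subgraphs [24], and historical embeddings can serve as control variates [3]. Later methods with guarantees include `GraphFM` [23], which needs $O(\epsilon^{-(L+2)})$ iterations at depth $L$, and `LMC` [21], which needs $O(\epsilon^{-6})$.

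**Training GCNs and composite optimization.** Multi-level composite methods [25] treat a whole layer as one vector, so either their samples or their variance constants grow with the graph. The coupled problem $\frac1m\sum_i f_i(\frac1n\sum_j g_{ij}(\theta))$ is closer to ours. For it, Jiang et al. [13, 14] obtain $O(m\sqrt n\epsilon^{-2})$ and $O(m\epsilon^{-3})$. They improve these to $O(\sqrt{mn}\,\epsilon^{-2})$ and $O(\epsilon^{-3})$ when every $\nabla f_i$ is linear.

**Nested conditional expectations.** With one inner expectation, multilevel Monte Carlo [6, 9] gives $\widetilde O(\epsilon^{-4})$ [10], and extrapolation gives $O(\epsilon^{-3.5})$ under higher smoothness [8]. Hu et al. [11] reach the exponent $3$ by combining multilevel gradients with `SPIDER`, under additional smoothness of the multilevel oracle. Our Theorem 3 carries that plan to arbitrary depth and to finite graphs.

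For arbitrary depth, Syed and Wang [22] study estimation. The closest work is that of Şen, Hu and Kuhn [20], who build recursive multilevel estimators of values and gradients and prove uniform bounds for the values. They find stationary points with $O(\epsilon^{-4})$ samples. Without Hölder Hessians, their gradient estimator loses logarithmic factors.

**Techniques we borrow.** Recursive gradient estimates come from [5, 16], and nested reference points from [26]. Sampling paths in back-propagation appears in [17], and first-order extrapolation of inner values in [13]. Evaluating many samples on a coarse grid and few on a fine grid is Heinrich's idea [9]; a recursive form appears in [12]. In those two works the grid is fixed in advance, whereas ours lies on a path produced by the samples themselves.

## 3 Problem formulation

An $L$-layer GCN on a graph with $N$ nodes and edge set $\mathcal E$ computes $\mathbf H^{(\ell)}=\sigma(\mathbf L\mathbf H^{(\ell-1)}\mathbf W^{(\ell)})$ from $\mathbf H^{(0)}=\mathbf X$, where $\mathbf L$ is the normalized adjacency matrix. Training minimizes the average of $\mathrm{Loss}(\mathbf h_v^{(L)},y_v)$ over the nodes.

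We use a more general form. Let $V_0,\dots,V_L$ be finite sets, with $L\ge1$, and let $P^\ell$ be a row-stochastic $V_\ell\times V_{\ell-1}$ matrix. For $\theta\in\mathbb R^p$, define

$$
h_v^0(\theta)=f_v^0(\theta),\qquad a_v^\ell(\theta)=\sum_u P^\ell_{vu}h_u^{\ell-1}(\theta),\qquad h_v^\ell(\theta)=f_v^\ell\big(\theta,a_v^\ell(\theta)\big).\tag{1}
$$

The last layer is scalar. We minimize $\mathcal L(\theta)=|V_L|^{-1}\sum_v h_v^L(\theta)$ over a closed convex set $\Theta$.

**Assumption 1.** There are $G\ge1$ and closed convex sets $\mathcal A_0,\dots,\mathcal A_{L-1}$, each contained in the Euclidean ball of radius $G$ about the origin, with the following properties. Each $f_v^\ell$ is continuously differentiable and maps $\Theta\times\mathcal A_{\ell-1}$ (or $\Theta$, if $\ell=0$) into $\mathcal A_\ell$, where $\mathcal A_L=\mathbb R$. On that domain, its derivative is bounded by $G$ and is $G$-Lipschitz in operator norm.

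**Assumption 2** (for Theorem 3 only)**.** Each $f_v^\ell$ is twice continuously differentiable. On the same domain, its second derivative is bounded by $G$ and is $G$-Lipschitz.

**Proposition 1.** *Consider a GCN with $\Theta=\{\max_\ell\|\mathbf W^{(\ell)}\|_F\le B_W\}$, features $\|\mathbf x_v\|\le B_X$, and a nonnegative $\mathbf L$ with row sums in $(0,B_{LA}]$. Let $\sigma$ act entrywise with $\sigma(0)=0$, and let $\sigma$, $\sigma'$, $\mathrm{Loss}$ and $\nabla\mathrm{Loss}$ be Lipschitz. Then Assumption 1 holds, with $G$ depending only on $L$ and these constants. If $\sigma''$ and $\nabla^2\mathrm{Loss}$ are also Lipschitz, Assumption 2 holds as well.*

These are the hypotheses of [4], except that we bound the rows of $\mathbf X$ and $\mathbf L$ instead of their Frobenius norms. The row sums equal $1$ for $\mathbf D^{-1}\mathbf A$ and are at most $\sqrt{d_{\max}/d_{\min}}$ for $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. The ELU activation used in [4] satisfies only Assumption 1, while tanh and GELU satisfy both. ReLU is covered neither there nor here.

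**Cost.** Each of the following counts as one *operation*:

- drawing a node of $V_L$, or a neighbor from a row of $P^\ell$;
- evaluating one $f_v^\ell$ and its first derivative;
- passing one message along an edge;
- one vector operation, Jacobian product or Euclidean projection $\Pi$.

A full pass takes $O(M)$ operations, where $M=\sum_\ell|V_\ell|+\sum_\ell\mathrm{nnz}(P^\ell)$. For a GCN, $M=O(N+|\mathcal E|)$. Constants in $O(\cdot)$ depend only on $L$ and $G$. As in [4], they can be exponential in the depth.

**Stationarity.** Fix $\theta_1\in\Theta$, an upper bound $\Delta\ge1$ on $\mathcal L(\theta_1)-\inf_\Theta\mathcal L$, and $\epsilon\in(0,1/2]$. All our algorithms run

$$
\theta_{t+1}=\Pi_\Theta(\theta_t-\eta g_t),\qquad t=1,\dots,T,\qquad T=\lceil\Delta\epsilon^{-2}\rceil,\qquad \eta=\frac1{3L_F},\tag{2}
$$

where $L_F=O(1)$ is the smoothness constant of Lemma 1. They differ only in the gradient estimate $g_t$. The projection enforces the bound on the weights, which [4] assumes along the trajectory.

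Let $\mathcal G(\theta)=\eta^{-1}\big(\theta-\Pi_\Theta(\theta-\eta\nabla\mathcal L(\theta))\big)$. This equals $\nabla\mathcal L(\theta)$ whenever the projection is inactive. Our goal is

$$
\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G(\theta_t)\|^2=O(\Delta/T)=O(\epsilon^2).\tag{3}
$$

## 4 A cost analysis of sampling-based GCN training

### 4.1 The cost behind the $O(1/T)$ rate

With snapshot gap $K$ and sampled matrices $\widetilde{\mathbf L}^{(\ell)}$, Theorem 3 of [4] bounds the average squared gradient norm by

$$
\frac{\Delta}{T}\Big(L_F+\sqrt{L_F^2+4\Delta'}\Big),\qquad \Delta'\ \propto\ K\sum_\ell\Big|\mathbb E\|\widetilde{\mathbf L}^{(\ell)}\|_F^2-\|\mathbf L\|_F^2\Big|.
$$

Take a regular graph whose matrix $\mathbf L$ has $m$ nonzero entries, so that $\|\mathbf L\|_F^2=N^2/m\ge1$. Suppose that $\widetilde{\mathbf L}^{(\ell)}$ is unbiased and has $s\le m/2$ nonzero entries. Its entries sum to $N$ in expectation, so Cauchy–Schwarz gives $\mathbb E\|\widetilde{\mathbf L}^{(\ell)}\|_F^2\ge N^2/s$. Hence $\Delta'\gtrsim Km/s$.

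The bound therefore reaches $\epsilon^2$ only for $T\gtrsim\sqrt{Km/s}\,\epsilon^{-2}$. An average step costs order $m/K+s\ge2\sqrt{ms/K}$. The product is at least of order $m\epsilon^{-2}$ for every $K$ and $s$, which is the full-batch cost.

### 4.2 Back-propagation along a random walk

Draw $v_L$ uniformly from $V_L$, and then draw $v_{\ell-1}$ from row $v_\ell$ of $P^\ell$ for $\ell=L,\dots,1$. Let $\pi$ be the law of the walk $\omega=(v_L,\dots,v_0)$. For inputs $a=(a_1,\dots,a_L)$, put $J_\ell=\partial_af^\ell_{v_\ell}(\theta,a_\ell)$ and define

$$
\gamma_\omega(\theta,a)^\top=\sum_{\ell=0}^L J_L\cdots J_{\ell+1}\,\partial_\theta f^\ell_{v_\ell}(\theta,a_\ell).
$$

The argument $a_0$ is absent, and an empty product is the identity. This is back-propagation through a single chain, and it takes $O(1)$ operations. With $a_\omega(\theta)=(a^\ell_{v_\ell}(\theta))_{\ell=1}^L$, Lemma 1 shows that

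$$
\nabla\mathcal L(\theta)=\mathbb E_{\omega\sim\pi}\,\gamma_\omega\big(\theta,a_\omega(\theta)\big).\tag{4}
$$

The remaining task is to approximate the $L$ aggregates along a walk.

## 5 SGCN-Lin: Linearized Historical Embeddings

We first ask: *how long can one snapshot supply these aggregates?* Stored values remain $O(\epsilon)$-accurate within distance $\epsilon$ of the snapshot $\bar\theta$. Their linearizations remain so within distance $\sqrt\epsilon$. We therefore set

$$
\hat a_v^\ell(\theta)=\Pi_{\mathcal A_{\ell-1}}\big(a_v^\ell(\bar\theta)+Da_v^\ell(\bar\theta)(\theta-\bar\theta)\big),\qquad \hat\gamma_\omega(\theta)=\gamma_\omega\big(\theta,\hat a_\omega(\theta)\big).
$$

> **Algorithm 1** (`SGCN-Lin`). Let $b=\lceil\sqrt M\rceil$. At step $t$:
>
> 1. If $t=1$, or $t-\bar t=b$, or $\|\theta_t-\bar\theta\|>\sqrt\epsilon$, take a *snapshot step*. Set $\bar t=t$ and $\bar\theta=\theta_t$. In one full pass, compute all $a_v^\ell(\bar\theta)$, all $Da_v^\ell(\bar\theta)$, and $g_t=\nabla\mathcal L(\bar\theta)$.
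> 2. Otherwise take a *regular step*. Draw $b$ independent walks and set
> $$g_t=g_{t-1}+\frac1b\sum_{i=1}^b\big(\hat\gamma_{\omega_i}(\theta_t)-\hat\gamma_{\omega_i}(\theta_{t-1})\big).$$
> 3. Update the parameters by (2).

**Theorem 1 (Convergence of `SGCN-Lin`).** *Under Assumption 1, Algorithm 1 achieves (3), and its expected number of operations is*

$$
O\big(\Delta\sqrt M\,\epsilon^{-2}+\Delta M\epsilon^{-3/2}\big).
$$

*The bound on the size of $\partial_\theta f_v^L$ is not needed for this result.*

The proof is in Appendix B. For $\epsilon\le1/M$, the theorem saves a factor $\sqrt M$ over [4].

**Optimality.** Peng, Tang and Jia [18, Theorem 3.1] consider averages of $n$ individually $1$-smooth functions $F_v$, with initial gap $\Delta$ and unrestricted dimension. They show that, for small $\epsilon$, randomized algorithms need $\Omega(n+\sqrt n\,\Delta\epsilon^{-2})$ first-order component queries to find an $\epsilon$-stationary point.

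Theorem 1 covers every such average. Take $\Theta=\mathbb R^p$, $P^\ell=I_n$, $f_v^\ell=0$ for $\ell<L$, and $f_v^L(\theta,a)=F_v(\theta)$, so that $M=(2L+1)n$. Its leading term therefore cannot be improved by methods that treat the local maps as black boxes. This lower bound does not apply to the narrower class of Proposition 1.

## 6 SGCN-ML: Multilevel Variance Reduction along the Path

Algorithm 1 stores Jacobians, and its second term is linear in $M$. *Can both drawbacks be avoided without more smoothness?*

A natural attempt is to estimate gradient differences with fresh multilevel samples. This calls for the mixed difference $\sigma'(z+u+w)-\sigma'(z+u)-\sigma'(z+w)+\sigma'(z)$ to be $O(|uw|)$. For ELU with $u=w=-z>0$, it equals $e^{-u}-1$, which is of order $u$. We instead keep one sample for many steps and re-evaluate its parts at different frequencies.

**Multilevel averages.** Let $\mu$ be a distribution on a finite set. For each point $z$, let $X_z(0)$ be a fixed vector and let $X_z(1),X_z(2),\dots$ be random vectors. With $n_i=B4^{j-i}$, define

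$$
\mathrm{ML}_{j,B}[X;\mu]=\sum_z\mu(z)X_z(0)+\sum_{i=1}^j\frac1{n_i}\sum_{m=1}^{n_i}\big(X_{z_{im}}(i)-X_{z_{im}}(i-1)\big).\tag{5}
$$

The $z_{im}$ are independent draws from $\mu$. Given these draws, every occurrence of $X$ is an independent copy.

**The sampling tree.** Fix *anchors* $\vartheta_1,\dots,\vartheta_k\in\Theta$ and level-zero values $H_v^\ell(0)$, for $\ell<L$, and $\Gamma_\omega(0)$. For levels $1\le j\le k$, define

$$
\begin{aligned}
H_v^0(j)&=f_v^0(\vartheta_j),\\
A_v^\ell(j)&=\Pi_{\mathcal A_{\ell-1}}\mathrm{ML}_{j,1}[H^{\ell-1};P^\ell_{v\cdot}]&&(1\le\ell\le L),\\
H_v^\ell(j)&=f_v^\ell\big(\vartheta_j,A_v^\ell(j)\big)&&(1\le\ell<L),\\
\Gamma_\omega(j)&=\gamma_\omega\big(\vartheta_j,A^1_{v_1}(j),\dots,A^L_{v_L}(j)\big),\\
g(\vartheta_1,\dots,\vartheta_k)&=\mathrm{ML}_{k,B}[\Gamma;\pi].
\end{aligned}\tag{6}
$$

The random draws in (6) form a tree that does not depend on the anchors. We use two choices of level-zero values.

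- A *zero start* sets all of them to $0$.
- A *snapshot start* at $\bar\theta$ sets $H_v^\ell(0)=h_v^\ell(\bar\theta)$ and $\Gamma_\omega(0)=\gamma_\omega(\bar\theta,a_\omega(\bar\theta))$. The first sum in (5) is then $a_v^\ell(\bar\theta)$ or $\nabla\mathcal L(\bar\theta)$, and one full pass provides all of these.

**The schedule.** Given an integer $1\le B\le M$, put $\lambda=\log_2T$ and $\delta=\epsilon\lambda^{-L/2-2}$. Let $k$ be the least positive integer with

$$
2^k\ge\min\{\sqrt{M/B},\,1/\delta\},\qquad\text{and set}\quad R=2^k\delta\le2.\tag{7}
$$

The steps are grouped into epochs. Let $\tau_t$ be the length of the path from the first iterate $\bar\theta$ of the current epoch to $\theta_t$. If $t=1$ or $\tau_t\ge R$, a new epoch begins at $t$, and $\tau_t$ is reset to $0$.

Level $j\in\{1,\dots,k\}$ is *refreshed* at the first step of each epoch and whenever $\lfloor2^j\tau_t/R\rfloor$ increases. Write $\theta^{[j]}$ for the iterate at its latest refresh, and put $\theta^{[0]}=\bar\theta$. Since dyadic grids are nested, the schedule has three properties.

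- **(S1)** When level $j$ is refreshed, so are all higher levels.
- **(S2)** Level $j$ is refreshed at most $2^j$ times per epoch.
- **(S3)** At every step, $\|\theta_t-\theta^{[j]}\|\le R2^{-j}$ for $0\le j\le k$.

> **Algorithm 2** (`SGCN-ML`). Use the schedule with $B=p$. At step $t$:
>
> 1. If an epoch begins, draw a new tree (6). Use a zero start if $R\ge1$, and a snapshot start at $\theta_t$ otherwise.
> 2. For each refreshed level $j$, let $q_j$ be a nearest point to $\theta_t$ in the lattice $R2^{-j}p^{-1/2}\mathbb Z^p$, and set $\vartheta_j=\Pi_\Theta(q_j)$.
> 3. Re-evaluate the vertices of the refreshed levels, and set $g_t=g(\vartheta_1,\dots,\vartheta_k)$.
> 4. Update the parameters by (2).

**Theorem 2 (Convergence of `SGCN-ML`).** *Let Assumption 1 hold and let $p\le M$. Algorithm 2 achieves (3), and its expected number of operations is*

$$
O\Big(\Delta\,(\log T)^{2L+5}\min\big\{\sqrt{pM}\,\epsilon^{-2},\ p\,\epsilon^{-3}\big\}\Big).
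$$

The proof is in Appendix C. If $p>M$, full-batch gradient descent already meets this bound.

**Role of the dimension.** The factor $p$ pays for a union bound over all anchors that the path could select. It enters only the outermost average in (6), so its exponent does not grow with the depth. Alternatively, one can draw a new zero-start tree at every step, with $B=1$, $2^k\approx1/\delta$ and all anchors equal to $\theta_t$. By Lemmas 2, 4 and 5, this costs $\widetilde O(\Delta\epsilon^{-4})$. The graph-independent bound thus holds with $\min\{p,1/\epsilon\}$ in place of $p$.

**Scalability.** When $M\ge p\delta^{-2}$, Algorithm 2 makes no full pass and stores nothing outside its sample. Otherwise its snapshots hold only embeddings, aggregates and one gradient. It never stores the Jacobian of an embedding.

## 7 SGCN-Diff: Dimension-free Variance Reduction

Finally, *can the factor $p$ be removed for smoother activations?* Under Assumption 2 we can afford fresh samples for gradient differences, so no union bound over anchors is needed.

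Fix $\theta,\theta'\in\Theta$ with $0<r=\|\theta'-\theta\|\le2$. For a map $\varphi(\theta,a)$, define the divided difference

$$
\varphi^\sharp(a,\dot a)=\frac{\varphi(\theta',a+r\dot a)-\varphi(\theta,a)}{r}.
$$

The *doubled model* has local maps $(a,\dot a)\mapsto\big(f_v^\ell(\theta,a),(f_v^\ell)^\sharp(a,\dot a)\big)$ for $\ell<L$, where the arguments $a,\dot a$ are absent if $\ell=0$. It uses $\gamma_\omega^\sharp$ in place of $\gamma_\omega$. Its state sets are

$$
\widetilde{\mathcal A}_\ell=\{(a,\dot a):a\in\mathcal A_\ell,\ a+r\dot a\in\mathcal A_\ell,\ \|\dot a\|\le\beta_\ell\},\qquad\beta_0=G,\quad\beta_\ell=G(1+\beta_{\ell-1}).
$$

These maps do not depend on any anchor. Let $\mathrm{Diff}_n(\theta,\theta')$ be $r$ times the output of (6) for the doubled model, with $n$ levels, $B=1$ and a zero start. Put $\mathrm{Diff}_n(\theta,\theta)=0$. Only first derivatives of the original maps are evaluated.

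> **Algorithm 3** (`SGCN-Diff`). Use the schedule with $B=1$. At step $t$:
>
> 1. If an epoch begins and $R<1$, set $D_0=\nabla\mathcal L(\theta_t)$. If an epoch begins and $R\ge1$, let $D_0$ be the output of a new zero-start tree (6) with all anchors equal to $\theta_t$.
> 2. For each refreshed level $j$, set $D_j=\mathrm{Diff}_{k-j+1}(\theta^{[j-1]},\theta^{[j]})$, using new samples.
> 3. Set $g_t=D_0+\dots+D_k$ and update the parameters by (2).

**Theorem 3 (Convergence of `SGCN-Diff`).** *Under Assumptions 1 and 2, Algorithm 3 achieves (3), and its expected number of operations is*

$$
O\Big(\Delta\,(\log T)^{2L+5}\min\big\{\sqrt M\,\epsilon^{-2},\ \epsilon^{-3}\big\}\Big).
$$

The proof is in Appendix D. Up to logarithms, this is the cost of `SPIDER` [5] on a problem with no graph. The exponent $3$ is optimal under mean-squared smoothness [1]. That class is larger than ours, so we do not claim a matching lower bound here.

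**Connection to composite optimization.** The coupled problem of Section 2 is the case $L=1$, $V_1=[m]$, $V_0=[m]\times[n]$ of (1). Theorem 1 gives the leading term $\sqrt{mn}\,\epsilon^{-2}$ for nonlinear $\nabla f_i$. Theorem 3, and Theorem 2 for fixed $p$, give both rates that [14] obtains for linear $\nabla f_i$, up to logarithms. Our bounds on values and derivatives are assumed for each sample, whereas [14] needs its bounds on the inner samples only in mean square.

## 8 Conclusion

For a fixed architecture, nested neighbor averaging costs only logarithmic factors over the standard variance-reduced rates, even when only first derivatives are Lipschitz. Whether the factor $p$ in Theorem 2 is necessary under Assumption 1 remains open. Our constants grow quickly with the depth, and we have not evaluated the algorithms empirically.

## Appendix A. Preliminaries

Distances between tuples are measured by the sum of the Euclidean distances between their components. This affects only constants depending on $L$. Every random variable below takes finitely many values.

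### A.1 Proof of Proposition 1

Let $r_v$ be the sum of row $v$ of $\mathbf L$, and put $P^\ell_{vu}=\mathbf L_{vu}/r_v$. Set $f_v^0=\mathbf x_v$ and $f_v^\ell(\theta,a)=\sigma(r_v\mathbf W^{(\ell)\top}a)$, composed with $\mathrm{Loss}(\cdot,y_v)$ when $\ell=L$. Let $C_\sigma$ be the Lipschitz constant of $\sigma$, and let $\mathcal A_\ell$ be the ball of radius $(C_\sigma B_{LA}B_W)^\ell B_X$. Then each map has the required range.

On these bounded sets, the bilinear map $(\mathbf W,a)\mapsto r_v\mathbf W^\top a$ has bounded first derivative and bounded, constant second derivative. The derivatives of the entrywise map $\sigma$ are diagonal, so their operator norms and Lipschitz constants are bounded by those of the scalar function. The chain rule gives both claims, with constants independent of the widths. ∎

### A.2 Lipschitz continuity and descent

**Lemma 1.** *Under Assumption 1, we have $a_v^\ell(\theta)\in\mathcal A_{\ell-1}$ for $\theta\in\Theta$, and (4) holds. Moreover, there is $\Lambda=O(1)$ with $\Lambda\ge G$ such that:*

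1. *the derivatives of $h_v^\ell$ (for $\ell<L$) and $a_v^\ell$ (for $\ell\le L$) are bounded by $\Lambda$ and are $\Lambda$-Lipschitz on $\Theta$;*
2. *$\gamma_\omega$ is $\Lambda$-Lipschitz on $\Theta\times\mathcal A_0\times\dots\times\mathcal A_{L-1}$;*
3. *$\theta\mapsto\gamma_\omega(\theta,a_\omega(\theta))$, $\hat\gamma_\omega$ and $\nabla\mathcal L$ are $L_F$-Lipschitz on $\Theta$, where $L_F=\Lambda(1+L\Lambda)$;*
4. *$\|\gamma_\omega\|\le\Lambda$, and under Assumption 2 the derivative $D\gamma_\omega$ is bounded and Lipschitz with constants $O(1)$.*

*Parts 1–3 do not use the bound on $\partial_\theta f_v^L$.*

*Proof.* The inclusion follows by induction from convexity. The chain rule gives

$$
Dh_v^\ell=\partial_\theta f_v^\ell+\partial_af_v^\ell\sum_uP^\ell_{vu}Dh_u^{\ell-1},
$$

with the partial derivatives taken at $(\theta,a_v^\ell(\theta))$. Unrolling this recursion and averaging over $V_L$ gives (4).

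Products and convex combinations of bounded Lipschitz maps are bounded and Lipschitz. Applied inductively to the recursion, this proves part 1. Applied to the $L+1$ products that define $\gamma_\omega$, and to their derivatives, it proves parts 2 and 4. The factor $\partial_\theta f^L$ occurs alone in its summand, so part 2 needs only its Lipschitz constant.

Part 3 follows from part 2 and (4), because each $a_v^\ell$ and each $\hat a_v^\ell$ is $\Lambda$-Lipschitz. ∎

Write $e_t=g_t-\nabla\mathcal L(\theta_t)$ and $d_t=(\theta_t-\theta_{t+1})/\eta$. Let $S=\eta\sum_{t\le T}\|d_t\|$ be the total path length.

**Lemma 2.** *For arbitrary estimates $g_t$, the iteration (2) satisfies*

$$
\sum_{t\le T}\|d_t\|^2\le9L_F\Delta+\tfrac32\sum_{t\le T}\|e_t\|^2.\tag{8}
$$

*If $\sum_t\mathbb E\|e_t\|^2=O(T\epsilon^2)$, then (3) holds and $\mathbb ES=O(\Delta/\epsilon)$.*

*Proof.* The optimality condition of the projection gives $\langle g_t,d_t\rangle\ge\|d_t\|^2$. By smoothness and $\eta L_F=1/3$,

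$$
\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le-\eta\|d_t\|^2+\eta\langle e_t,d_t\rangle+\tfrac\eta6\|d_t\|^2\le-\tfrac\eta3\|d_t\|^2+\tfrac\eta2\|e_t\|^2.
$$

Summing gives (8). Under the stated hypothesis, $\sum_t\mathbb E\|d_t\|^2=O(T\epsilon^2)$, since $\Delta\le T\epsilon^2\le2\Delta$. Projections are nonexpansive, so $\|\mathcal G(\theta_t)\|\le\|d_t\|+\|e_t\|$, and (3) follows. Finally, $\mathbb ES\le\eta\,(T\sum_t\mathbb E\|d_t\|^2)^{1/2}=O(\Delta/\epsilon)$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Mean-square error of the stochastic gradient

Let $U(\theta)=\mathbb E_\omega\hat\gamma_\omega(\theta)$, formed from the snapshot in force at step $t$. Put $\nu_t=g_t-U(\theta_t)$.

By Lemma 1, Taylor's theorem and nonexpansiveness, $\|\hat a_v^\ell(\theta)-a_v^\ell(\theta)\|\le\frac\Lambda2\|\theta-\bar\theta\|^2$. The snapshot rule ensures $\|\theta_t-\bar\theta\|^2\le\epsilon$. Hence (4) gives

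$$
\|U(\theta_t)-\nabla\mathcal L(\theta_t)\|\le L\Lambda^2\epsilon/2\le L_F\epsilon/2.\tag{9}
$$

Let $\mathbb E_t$ denote expectation given all draws before step $t$. These draws determine $\theta_t$ and the type of the step. At a snapshot step, $\nu_t=0$. At a regular step, $\nu_t-\nu_{t-1}$ is an average of $b$ conditionally independent centered vectors, so

$$
\mathbb E_t\|\nu_t\|^2\le\|\nu_{t-1}\|^2+\frac{L_F^2\|\theta_t-\theta_{t-1}\|^2}{b}=\|\nu_{t-1}\|^2+\frac{\|d_{t-1}\|^2}{9b}.
$$

Let $s_t=t-\bar t\in\{0,\dots,b-1\}$ and $\Psi_t=(b-1-s_t)\|\nu_t\|^2\ge0$. At a regular step, $\Psi_t+\|\nu_t\|^2=(b-1-s_{t-1})\|\nu_t\|^2$. At a snapshot step, this sum is zero. In both cases, for $t\ge2$,

$$
\mathbb E_t\big[\Psi_t+\|\nu_t\|^2\big]\le\Psi_{t-1}+\tfrac19\|d_{t-1}\|^2.
$$

Since $\nu_1=0$, summing gives $\sum_t\mathbb E\|\nu_t\|^2\le\frac19\sum_t\mathbb E\|d_t\|^2$.

### B.2 Remaining steps toward Theorem 1

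Put $E=\sum_t\mathbb E\|e_t\|^2$. Combining the last bound with (8) and (9),

$$
E\le2\big(L_F\Delta+E/6\big)+TL_F^2\epsilon^2/2.
$$

Thus $E=O(T\epsilon^2)$, and Lemma 2 applies.

After the first snapshot, each snapshot follows either $b$ steps or a path of length greater than $\sqrt\epsilon$. There are therefore at most $1+T/b+S/\sqrt\epsilon$ snapshots. Each costs $O(M)$ by the recursion in the proof of Lemma 1, and each regular step costs $O(b)$. The expected total is

$$
O\big(M+\sqrt M\,T+M\Delta\epsilon^{-3/2}\big),
$$

which is the stated bound. ∎

## Appendix C. Proof of Theorem 2

### C.1 Supporting lemmas

For a random vector $X$, let $\|X\|_*$ be the least $s\ge0$ such that

$$
\mathbb E\cosh(u\|X\|)\le e^{u^2s^2/2}\qquad\text{for all real }u.
$$

The following facts are standard (compare [19]). We prove them to make clear that no dimension enters.

**Lemma 3.**

1. *$\|\cdot\|_*$ is homogeneous, subadditive and monotone in $\|X\|$. It satisfies $(\mathbb E\|X\|^2)^{1/2}\le\|X\|_*\le\max\|X\|$. A deterministic bound on it that holds conditionally also holds unconditionally.*
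2. *For independent $X_i$, we have $\|\sum_i(X_i-\mathbb EX_i)\|_*\le2(\sum_i\|X_i\|_*^2)^{1/2}$.*
3. *If $\|X\|_*\le s$, then $\Pr(\|X\|>x)\le2e^{-x^2/(2s^2)}$.*
4. *If $Z\ge0$, $n\ge1$ and $\Pr(Z>x)\le2ne^{-x^2/(2s^2)}$ for all $x\ge0$, then $\mathbb EZ^2\le2s^2(1+\ln 2n)$.*

*Proof.* Let $s=\|X\|_*$ and $s'=\|Y\|_*$ be positive. By convexity,

$$
\cosh(u\|X+Y\|)\le\tfrac{s}{s+s'}\cosh\!\big(u\tfrac{s+s'}{s}\|X\|\big)+\tfrac{s'}{s+s'}\cosh\!\big(u\tfrac{s+s'}{s'}\|Y\|\big).
$$

Taking expectations proves subadditivity. The two inequalities in part 1 follow from letting $u\to0$ and from $\cosh x\le e^{x^2/2}$. The rest of part 1 is immediate from the definition.

For part 2, note that $w\mapsto\cosh\sqrt w$ is convex on $[0,\infty)$, and that $\|x\pm y\|^2=\|x\|^2+\|y\|^2\pm2\langle x,y\rangle$. For fixed norms, the average of $\cosh\|x\pm y\|$ is therefore largest when $x$ and $y$ are parallel. This gives

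$$
\tfrac12\big(\cosh\|x+y\|+\cosh\|x-y\|\big)\le\cosh\|x\|\,\cosh\|y\|.
$$

Let $Y_i=X_i-X_i'$, where the $X_i'$ are independent copies. The $Y_i$ are symmetric, and $\|Y_i\|_*\le2\|X_i\|_*$. Jensen's inequality and repeated use of the last display give

$$
\mathbb E\cosh\Big(u\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\Big)\le\mathbb E\cosh\Big(u\Big\|\sum_iY_i\Big\|\Big)\le\prod_i\mathbb E\cosh(u\|Y_i\|).
$$

This proves part 2. Part 3 is Markov's inequality with $u=x/s^2$. Part 4 follows by integrating $\min\{1,2ne^{-w/(2s^2)}\}$ over $w\ge0$. ∎

The next lemma uses no differentiability, so it will also apply to the doubled model.

**Lemma 4 (Accuracy at fixed anchors).** *Let $\kappa\ge1$ and $R>0$. Suppose that the maps $f_v^\ell$ (for $\ell<L$) take values in the closed convex sets $\mathcal A_\ell$, and that these maps and all $\gamma_\omega$ are $\kappa$-Lipschitz. Fix $\theta\in\Theta$ and deterministic anchors with $\|\vartheta_j-\theta\|\le2R2^{-j}$. Suppose also that*

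$$
\|H_v^\ell(0)-h_v^\ell(\theta)\|\le\kappa R,\qquad\|\Gamma_\omega(0)-\gamma_\omega(\theta,a_\omega(\theta))\|\le\kappa R.
$$

*Then, with $C$ depending only on $L$ and $\kappa$, the output $g$ of (6) satisfies*

$$
\big\|\mathbb Eg-\mathbb E_\omega\gamma_\omega(\theta,a_\omega(\theta))\big\|\le Ck^{L/2}R2^{-k},\qquad\|g-\mathbb Eg\|_*\le Ck^{(L+1)/2}B^{-1/2}R2^{-k}.
$$

*Proof.* Call a family $X$ *$c$-accurate* for targets $x_z$ if $\|X_z(i)-x_z\|_*\le cR2^{-i}$ for all $z$ and all $0\le i\le k$. For such a family, let $Y=\mathrm{ML}_{j,B}[X;\mu]$. The expectations in (5) telescope to $\mathbb EY=\sum_z\mu(z)\mathbb EX_z(j)$. Hence

$$
\Big\|\mathbb EY-\sum_z\mu(z)x_z\Big\|\le cR2^{-j}.\tag{10}
$$

Given $z_{im}$, both terms of a level-$i$ difference in (5) have the same target. The difference therefore has $*$-norm at most $3cR2^{-i}$, conditionally and hence unconditionally. The differences are independent, so Lemma 3 gives

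$$
\|Y-\mathbb EY\|_*\le2\Big(\sum_{i=1}^j\frac{9c^2R^24^{-i}}{B4^{j-i}}\Big)^{1/2}=6c\sqrt{j/B}\;R2^{-j}.\tag{11}
$$

We now induct on the layer. The family $H^0$ is $c_0$-accurate for the targets $h^0_v(\theta)$, with $c_0=2\kappa$. Suppose that $H^{\ell-1}$ is $c_{\ell-1}$-accurate. Since $a_v^\ell(\theta)\in\mathcal A_{\ell-1}$, the projection does not increase the error, and (10) and (11) give

$$
\|A_v^\ell(j)-a_v^\ell(\theta)\|_*\le7\sqrt k\,c_{\ell-1}R2^{-j}\qquad(1\le j\le k).
$$

For $\ell<L$, the Lipschitz property then shows that $H^\ell$ is $c_\ell$-accurate, with $c_\ell=\kappa(2+7\sqrt k\,c_{\ell-1})$. Level zero is covered by the hypothesis. Thus $c_\ell$ is at most a constant times $k^{\ell/2}$.

In the same way, $\Gamma$ is accurate for the targets $\gamma_\omega(\theta,a_\omega(\theta))$ with constant $\kappa(2+7\sqrt k\sum_{\ell<L}c_\ell)$. This is at most a constant times $k^{L/2}$. Applying (10) and (11) to $\Gamma$ with $j=k$ completes the proof. ∎

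**Lemma 5 (Cost of a tree).** *Excluding the snapshot, drawing and evaluating the tree (6) takes $O(Bk^{L+1}4^k)$ operations. The same bound covers all its re-evaluations during an epoch.*

*Proof.* Regard each occurrence of $H$, $A$ or $\Gamma$ as a vertex, and store each sum (5) as a running total. When a vertex is re-evaluated, it passes its change to its unique parent. If children are processed before parents, each evaluation costs $O(1)$.

A level-$j$ vertex depends only on $\vartheta_1,\dots,\vartheta_j$. By (S1), it can change only when level $j$ is refreshed. By (S2), it is evaluated at most $2^j$ times. Give it weight $2^j$. It then suffices to bound the total weight.

If every subtree rooted at an $X_z(i)$ has weight at most $c4^i$, then the subtrees entering $\mathrm{ML}_{j,B}[X;\mu]$ have total weight at most

$$
\sum_{i=1}^jB4^{j-i}c\,(4^i+4^{i-1})\le2cBk4^j.
$$

The vertex $H^0(j)$ has weight $2^j\le4^j$. By induction, the subtrees of $A^\ell(j)$ and $H^\ell(j)$ have weight $O(k^\ell4^j)$, and those of $\Gamma(j)$ have weight $O(k^L4^j)$. One more application of the display gives the claim. ∎

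**Lemma 6 (Cost of the schedule).** *Suppose that an algorithm follows the schedule (7), and that $\mathbb ES=O(\Delta/\epsilon)$. Suppose that it spends $O(k)$ operations per step and $O(Bk^{L+1}4^k)$ per epoch, plus one full pass per epoch when $R<1$. Then $k=O(\lambda)$, and the expected cost is*

$$
O\big(\Delta\lambda^{2L+5}\epsilon^{-2}\min\{\sqrt{BM},\,B/\epsilon\}\big).
$$

*Proof.* The minimum in (7) is at least $1$, so $2^k\le2\min\{\sqrt{M/B},1/\delta\}$. Since $1/\epsilon\le\sqrt T$, this gives $k=O(\lambda)$.

If $R<1$, then $2^k<1/\delta$, and (7) forces $M\le B4^k$. The full pass is therefore absorbed in the cost of the epoch.

There are at most $1+S/R$ epochs. As $R\le2$, their expected number is $O(\Delta/(\epsilon R))$. The expected cost is thus

$$
O\Big(kT+\frac{\Delta\,k^{L+1}B2^k}{\epsilon\delta}\Big).
$$

Substituting $B2^k\le2\min\{\sqrt{BM},B/\delta\}$ and $1/\delta=\lambda^{L/2+2}/\epsilon$ gives the result. ∎

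### C.2 Remaining steps toward Theorem 2

Condition on all draws made before an epoch begins. This fixes $\bar\theta$ and the level-zero values, and the new tree is independent of the conditioning. Write $\rho_j=R2^{-j}$.

**Counting anchors.** Call a tuple $(q_1,\dots,q_k)$ with $q_j\in\rho_jp^{-1/2}\mathbb Z^p$ *admissible* if there is a *witness* $\theta\in\Theta$ with

$$
\|\theta-\bar\theta\|\le R,\qquad\|q_j-\theta\|\le2\rho_j\quad(1\le j\le k).
$$

The set of admissible tuples does not depend on the tree. Rounding moves a point by at most $\rho_j/2$. By (S3), the tuple used at step $t$ is therefore admissible, with witness $\theta_t$.

Put $q_0=\bar\theta$. Every admissible tuple satisfies $\|q_j-q_{j-1}\|\le6\rho_j$. Given $q_{j-1}$, the lattice cubes centered at the possible points $q_j$ have disjoint interiors and lie in a ball of radius $6.5\rho_j$. The unit ball in $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$. So there are at most $(6.5\sqrt{2\pi e})^p\le27^p$ choices for $q_j$, and at most $27^{pk}$ admissible tuples.

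**One fixed tuple.** Fix an admissible tuple $q$ and any witness $\theta$. Write $g(q)$ for the output of the tree at the anchors $\Pi_\Theta(q_j)$, and $\bar g(q)$ for its conditional mean.

The hypotheses of Lemma 4 hold with $\kappa=L_F$. Indeed, the anchors lie within $2\rho_j$ of $\theta$ by nonexpansiveness. For a snapshot start, the level-zero condition follows from Lemma 1 and $\|\theta-\bar\theta\|\le R$. For a zero start, it follows from $\|h_v^\ell\|\le G$, $\|\gamma_\omega\|\le\Lambda$ and $R\ge1$.

Using (4) and $R2^{-k}=\delta$, we obtain

$$
\|\bar g(q)-\nabla\mathcal L(\theta)\|\le Ck^{L/2}\delta,\qquad\|g(q)-\bar g(q)\|_*\le s:=Ck^{(L+1)/2}\delta/\sqrt p.\tag{12}
$$

**The adaptive path.** The first inequality in (12) holds for every admissible tuple and every witness. In particular, it holds for the pair that the algorithm selects.

Let $Z$ be the maximum of $\|g(q)-\bar g(q)\|$ over all epochs and all their admissible tuples. An epoch can begin at only $T$ different steps, and whether it does so is determined by earlier draws. Lemma 3 and a union bound give

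$$
\Pr(Z>x)\le2T\,27^{pk}e^{-x^2/(2s^2)}.
$$

By part 4 of that lemma, and since (7) gives $k=O(\lambda)$,

$$
\mathbb EZ^2=O\Big(k^{L+1}\delta^2\,\frac{pk+\lambda}{p}\Big)=O(\lambda^{L+2}\delta^2).
$$

At every step, $\|e_t\|\le Z+Ck^{L/2}\delta$. Hence $\mathbb E\|e_t\|^2=O(\epsilon^2)$ for all $t$. Lemma 2 gives (3) and $\mathbb ES=O(\Delta/\epsilon)$. Lemmas 5 and 6 with $B=p$ give the cost. ∎

## Appendix D. Proof of Theorem 3

### D.1 Supporting lemma

**Lemma 7.** *Under Assumptions 1 and 2, let $\theta,\theta'\in\Theta$ with $r=\|\theta'-\theta\|\le2$. Then $\mathrm{Diff}_n(\theta,\theta')$ takes $O(n^{L+1}4^n)$ operations, and*

$$
\big\|\mathrm{Diff}_n(\theta,\theta')-\big(\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta)\big)\big\|_*=O\big(r\,n^{(L+1)/2}2^{-n}\big).
$$

*Proof.* We may assume $r>0$. The sets $\widetilde{\mathcal A}_\ell$ are closed, convex and bounded by $O(1)$. Each doubled local map takes values in $\widetilde{\mathcal A}_\ell$. Indeed, $f_v^\ell(\theta,a)$ and $f_v^\ell(\theta',a+r\dot a)$ lie in $\mathcal A_\ell$, and $\|(f_v^\ell)^\sharp\|\le\beta_\ell$ because $f_v^\ell$ is $G$-Lipschitz.

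Let $\varphi$ be a local map or $\gamma_\omega$. By Assumption 1 and Lemma 1, $D\varphi$ is bounded and Lipschitz on a convex domain. Moreover,

$$
\varphi^\sharp(a,\dot a)=\int_0^1D\varphi\big(\theta+u(\theta'-\theta),\,a+ur\dot a\big)\Big[\frac{\theta'-\theta}{r},\,\dot a\Big]\,du.
$$

Since $\|\dot a\|=O(1)$ and $r\le2$, the map $\varphi^\sharp$ is bounded and Lipschitz with constants $O(1)$, uniformly in $r$.

Aggregation is linear. By induction on $\ell$, the exact aggregates of the doubled model are therefore

$$
\Big(a_v^\ell(\theta),\ \frac{a_v^\ell(\theta')-a_v^\ell(\theta)}{r}\Big).
$$

By (4), the mean of $\gamma_\omega^\sharp$ at these aggregates is $(\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta))/r$.

Lemma 4 now applies with a zero start, $R=B=1$, $k=n$ and $\kappa=O(1)$. Adding its two bounds and multiplying by $r$ gives the error estimate. Each doubled evaluation uses two original ones, so Lemma 5 gives the cost. ∎

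### D.2 Remaining steps toward Theorem 3

When $D_j$ is computed for $j\ge1$, we have $\theta^{[j]}=\theta_t$. Thus (S3) gives $\|\theta^{[j]}-\theta^{[j-1]}\|\le R2^{-(j-1)}\le2$. The samples are new. Conditionally on the past, Lemma 7 therefore bounds the $*$-norm of the error of $D_j$ by

$$
O\big(R2^{-(j-1)}\,k^{(L+1)/2}\,2^{-(k-j+1)}\big)=O\big(k^{(L+1)/2}\delta\big).
$$

The estimate $D_0$ of $\nabla\mathcal L(\theta^{[0]})$ obeys the same bound. If $R<1$, it is exact. If $R\ge1$, then $2^{-k}\le\delta$, and we apply Lemma 4 with its radius parameter equal to $1$.

At most $(k+1)T$ estimates are ever computed. Let $Z$ be the largest of their errors. Lemma 3 and a union bound give $\mathbb EZ^2=O(\lambda^{L+2}\delta^2)$.

By (S1), $D_j$ is recomputed whenever either of its endpoints changes. The targets of $D_0,\dots,D_k$ therefore sum to $\nabla\mathcal L(\theta^{[k]})$ at every step. By (S3), $\|\theta_t-\theta^{[k]}\|\le\delta$. Hence

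$$
\|e_t\|\le(k+1)Z+L_F\delta,\qquad\mathbb E\|e_t\|^2=O(\lambda^{L+4}\delta^2)=O(\epsilon^2).
$$

Lemma 2 gives (3) and $\mathbb ES=O(\Delta/\epsilon)$.

By (S2) and Lemmas 5 and 7, the cost of an epoch, apart from a full pass when $R<1$, is

$$
O\Big(k^{L+1}4^k+\sum_{j=1}^k2^j\,k^{L+1}4^{k-j+1}\Big)=O(k^{L+1}4^k).
$$

Lemma 6 with $B=1$ completes the proof. ∎
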